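# Square packing with conflicts and a given optimal coloring: the threshold is 11/4 unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In square packing with conflicts, the vertices of a graph are squares. They must be packed into as few unit square bins as possible, with adjacent squares in different bins. Epstein, Levin and van Stee gave a 3.2744-approximation that works whenever a minimum coloring of the conflict graph is available. We determine how far this result can be improved.

Assuming $P\ne NP$, a polynomial time $R$-approximation for inputs that come with a minimum coloring exists if and only if $R>11/4$. Our algorithm reaches $11/4+\varepsilon$ with exponent $O(1/\varepsilon)$ in its running time, and this order is optimal under Gap-ETH. In one dimension our reduction gives a lower bound of $5/2$, which matches an algorithm of Epstein and Levin. For inputs that come with a coloring in a fixed number $k$ of colors, the best asymptotic ratio tends to $7/4$ as $k$ grows, again assuming $P\neq NP$.

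The algorithm applies in particular to perfect graphs. The hardness proofs use graphs that need not be perfect.

## 1 Introduction

An input to *square packing with conflicts* consists of a set $V$ of squares with rational sides in $[0,1]$ and a graph $G=(V,E)$. A *packing* partitions $V$ into independent sets of $G$ and places each set in its own unit square bin. Squares are placed parallel to the axes and have disjoint interiors. We write OPT for the least number of bins in a packing, and $L$ for the length of the input.

The *absolute ratio* of an algorithm is the supremum of its cost divided by OPT. The *asymptotic ratio* is the limit superior of this quotient as OPT tends to infinity. A ratio is absolute unless stated otherwise.

When all sides are zero the problem is graph coloring, so it is usually studied on graphs that can be colored optimally in polynomial time. We ask how hard the problem remains once the coloring has been found.

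**Square packing without conflicts.** It is NP-hard to decide whether a set of squares fits into one bin [17]. This excludes absolute ratios below 2, and the ratio 2 is attained by van Stee [20]. Bansal et al. [2] gave an asymptotic approximation scheme.

**One-dimensional packing with conflicts.** Jansen and Öhring [16] obtained the ratio 2.7 by coloring the graph and packing every color class separately. Epstein and Levin [6] reached $5/2$ by first packing a matching of large items.

For perfect graphs, Doron-Arad and Shachnai [5] obtained 2.445. They use maximum weight independent sets to fill the bins that hold an item larger than $1/2$. They also proved an asymptotic lower bound of $3/2$ for complete multipartite graphs, and excluded an asymptotic scheme for bipartite and split graphs, unless $P=NP$. The absolute ratio $5/3$ is known for bipartite graphs [5, 15].

**Square packing with conflicts.** Epstein, Levin and van Stee [7] gave a $(2+\varepsilon)$-approximation for bipartite graphs and a 3.2744-approximation for perfect graphs. The second algorithm packs some groups of at most six items into bins of their own, and then packs the remaining items by color.

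They point out that this works for every class of graphs that can be colored optimally in polynomial time. In fact their analysis, like that of [6], only needs a coloring with at most OPT colors. We know of no published improvement of 3.2744, and of no lower bound above 2.

**Our results.** In Section 2 we construct a class of graphs that can be colored optimally in polynomial time, and for which the ratio $11/4$ cannot be attained unless $P=NP$. Asymptotic ratios below $11/4$ are excluded as well.

In Section 3 we show how to turn any coloring with $k$ colors into a packing with at most $k+(7/4+\varepsilon)\mathrm{OPT}$ bins. Hence $11/4$ is the exact threshold in the generality in which the result of [7] holds. Under Gap-ETH, the exponent in the running time of our algorithm is optimal up to a constant factor. In Section 4 we show that, unless $P=NP$, no constant below $7/4$ works for all fixed values of $k$.

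In one dimension the lower bound is $5/2$. Thus, unless $P=NP$, the algorithm of [6] is optimal, and the ratio 2.445 of [5] does not extend to all polynomially colorable classes. The threshold is attained in one dimension, but not in two.

For perfect graphs we improve the ratio from 3.2744 to $2.75+\varepsilon$, but we prove no new hardness result. We do give an unconditional example with a perfect graph and an unfavorable minimum coloring. On it, packing groups of bounded size and then packing by color costs more than $\frac{11}4\mathrm{OPT}$.

## 2 The lower bound

The Gap Exponential Time Hypothesis (Gap-ETH) asserts that for some $\beta>0$, no algorithm running in time $O(2^{\beta n})$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\beta$ fraction of the clauses. This section proves the following theorem.

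**Theorem 1** *There is a class $\mathcal G$ of graphs, which can be recognized and optimally colored in polynomial time, such that the following hold for conflict graphs in $\mathcal G$.*

*(a) Unless $P=NP$, no polynomial time algorithm for square packing with conflicts has absolute ratio at most $11/4$, or asymptotic ratio less than $11/4$.*

*(b) Under Gap-ETH there is a constant $\gamma>0$ such that, for all sufficiently small $\varepsilon>0$, no algorithm running in time $O(L^{\gamma/\varepsilon})$ has absolute or asymptotic ratio at most $11/4+\varepsilon$.*

*(c) Unless $P=NP$, for no fixed $d\ge1$ does packing of $d$-dimensional cubes with conflicts have a polynomial time algorithm of asymptotic ratio less than $3-2^{-d}$.*

We first define $\mathcal G$. A *leaf* is a vertex of degree one. A graph belongs to $\mathcal G$ if it is the disjoint union of a clique on $k\ge3$ vertices and a graph with two properties:

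- every non-leaf is adjacent to between 1 and $k$ leaves;
- adjacent non-leaves are adjacent to different numbers of leaves.

The clique is the only component without a leaf, so membership is easy to test. Color every non-leaf outside the clique by its number of adjacent leaves. This extends to a coloring with $k$ colors, which is optimal because of the clique.

Our inputs have three main kinds of items. There are about $k$ squares of side just above $1/2$, small squares of total area about $3k/4$, and items of side zero that need about $k$ colors. For a positive instance, the three kinds share $k$ bins. For a negative instance, mixing them saves almost nothing, and the costs add up to about $k+3k/4+k$.

Section 2.1 prepares the graph that controls the mixing, Section 2.2 describes the input, and Section 2.3 chooses the sides. Section 2.4 contains the example with a perfect graph.

### 2.1 From one clique to a partition

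We write $\omega$ and $\alpha$ for the clique number and the independence number. We use two known results about graphs $H$ with $n$ vertices.

**Lemma 1 (Håstad [14], Zuckerman [21])** *Unless $P=NP$, no polynomial time algorithm distinguishes $\omega(H)\ge n^{3/4}$ from $\omega(H)\le n^{1/4}$.*

**Lemma 2 (Chalermsook et al. [3, Theorem 5.1])** *Under Gap-ETH there are constants $\gamma_0,r_0>0$ such that, for all fixed integers $s\ge r\ge r_0$, no algorithm distinguishes $\omega(H)\ge s$ from $\omega(H)<r$ in time $O(n^{\gamma_0r})$.*

Let $F$ be a graph whose vertices are divided into parts $X_1,\dots,X_s$, each of size $c$. Call $F$ *resolvable* if its vertices can be partitioned into $c$ independent sets, each containing one vertex from every part.

The next lemma is a multipartite version of a construction of Codenotti, Gerace and Vigna [4], who embedded graphs into circulants using sets with distinct sums of three elements (see also [12]).

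**Lemma 3** *Given $H$ and $s\ge3$, one can construct in time polynomial in $ns$ a graph $F$ with $s$ parts of a common size $c\ge n$ such that $\alpha(F)\le\max\{2,\omega(H)\}$, and such that $F$ is resolvable if $\omega(H)\ge s$.*

**Proof** Choose a prime $P$ with $ns<P\le2ns$, and let $\Gamma=\mathbb Z_P^3$. Label the pairs in $V(H)\times\{1,\dots,s\}$ by distinct residues modulo $P$. If $(u,i)$ has label $z$, let $\varphi(u,i)=(z,z^2,z^3)$. Since $P>3$, Newton's identities show that a sum of three values of $\varphi$ determines the multiset of the three arguments.

Let $X_i=\Gamma\times\{i\}$. Two vertices $(g,i)$ and $(h,j)$ are *nonadjacent* in $F$ exactly when $i\ne j$ and
$$g-h=\varphi(u,i)-\varphi(u',j)\quad\text{for some edge }uu'\text{ of }H.$$
If $u_1,\dots,u_s$ is a clique of $H$, then the sets $\{(g+\varphi(u_i,i),i):1\le i\le s\}$, for $g\in\Gamma$, show that $F$ is resolvable.

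Now take an independent set of $F$ with at least three vertices. Its vertices lie in distinct parts, so we may write it as $\{(g_i,i):i\in J\}$. For every pair $\{i,j\}\subseteq J$ choose an edge $u_{ij}u_{ji}$ of $H$ with $g_i-g_j=\varphi(u_{ij},i)-\varphi(u_{ji},j)$. For distinct $i,j,l\in J$, adding three of these equations gives
$$\varphi(u_{ij},i)+\varphi(u_{jl},j)+\varphi(u_{li},l)=\varphi(u_{il},i)+\varphi(u_{ji},j)+\varphi(u_{lj},l).$$
Hence $u_{ij}=u_{il}$. So $u_{ij}$ depends only on $i$, and these vertices form a clique of size $|J|$ in $H$. □

### 2.2 The input

A *pattern* consists of sides $x_0>1/2$ and $x_1,\dots,x_s$, and of weights $\lambda_1,\dots,\lambda_s\in(0,1/s]$, such that

- items of sides $x_0,x_1,\dots,x_s$ fit together into one bin;
- for $i\ge1$, a bin holds at most $1/\lambda_i$ items of side $x_i$.

Let $\Lambda=\sum_i\lambda_i$, so that $\Lambda\le1$. Given a pattern and a graph $F$ with $s$ parts of size $c$, we construct an input as follows.

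*Main items.* There are $N=2s^2$ *rows*. Each row contains $c$ *big* items of side $x_0$. For every $i$ and every vertex $v\in X_i$, each row also contains one *filler* of side $x_i$ and one *point* of side 0, both associated with $v$.

*Classes.* All big items form one class. For every vertex $v$, its $N$ fillers form one class, and its $N$ points are divided into $N/s$ classes of size $s$. The number of classes is
$$k=1+cs+cN\le(1+1/s)\,cN.\tag{1}$$

*Conflicts.* Two main items from different rows conflict unless they are in the same class. Within a row, two fillers conflict if their vertices are adjacent in $F$, and so do two points. There are no other conflicts within a row.

*Auxiliary items.* Number the classes $1,\dots,k$, and attach $\ell$ new leaves to every item of class $\ell$. Finally, add a disjoint clique on $k$ new items. All auxiliary items have side 0.

Every class is independent, and every main item has at least two neighbors. Thus the conflict graph is in $\mathcal G$, and it has a minimum coloring that assigns to each main item the number of its class.

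**Lemma 4** *Let $r\ge1$ be an integer.*

1. *If $F$ is resolvable, then $\mathrm{OPT}=k$.*
2. *Suppose that every bin of a packing either has all its main items in one class, or contains at most $r$ fillers and at most $r$ points. Then the packing uses at least $(2+\Lambda-9r/s)\,k$ bins.*
3. *If $\alpha(F)\le r$, then every packing satisfies the assumption of part 2.*

**Proof** Suppose that $F$ is resolvable. For every row and each of the $c$ independent sets, pack the corresponding fillers and points together with one big item of that row. This places the main items in $cN<k$ bins. Put all leaves into one further bin, and distribute the clique over bins $1,\dots,k$. The clique also shows that $k$ bins are necessary. This proves part 1.

For part 2, give weight 1 to a big item, $\lambda_i$ to a filler associated with $X_i$, $1/s$ to a point, and 0 to an auxiliary item. The total weight is $cN(2+\Lambda)$.

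No bin contains two big items. By the definitions of the pattern and the classes, a bin whose main items lie in one class has weight at most 1. Any other bin has weight at most $1+2r/s$. By (1), the number of bins is at least
$$\frac{(2+\Lambda)\,k}{(1+2r/s)(1+1/s)}\ge(2+\Lambda)\left(1-\frac{3r}s\right)k\ge\left(2+\Lambda-\frac{9r}s\right)k.$$

For part 3, consider the main items of a bin. If they lie in one row, then the fillers correspond to an independent set of $F$, and so do the points. So there are at most $r$ of each.

Otherwise the items meet at least two rows. Two of them from different rows belong to the same class. Two from the same row both belong to the class of an item from another row. Hence all of them lie in one class. □

### 2.3 The choice of sides

Filling the space around the big item with tiny squares gives $\Lambda$ slightly below $3/4$. To exclude the ratio $11/4$ itself, we need $\Lambda$ to exceed $3/4$ by much more than $1/s$.

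**Lemma 5** *For every integer $p\ge4$ there is a pattern with $s=3p^2+4p$ and $\Lambda\ge\frac34+\frac1{5p}$.*

**Proof** Let $u=1/(4p+1)$. Place a square of side $x_0=(2p+1)u>1/2$ in a corner of the bin. In each of the other three corners, place a $p\times p$ array of squares of side $2u$. Two rectangles of dimensions $u\times2pu$ remain, and we tile them with $4p$ squares of side $u$.

Since $2u>1/(2p+1)$, every square of side $2u$ in a bin contains one of the locations $\left(\frac i{2p+1},\frac j{2p+1}\right)$, $1\le i,j\le2p$, in its interior. So a bin holds at most $4p^2$ such squares, and we give them weight $1/(4p^2)$. The squares of side $u$ get weight $u^2$. For $p\ge4$, both weights are at most $1/s$, and
$$\Lambda=\frac34+\frac{4p}{(4p+1)^2}\ge\frac34+\frac1{5p}.\qquad\Box$$

Given $r$, we use this pattern with $p=30r$. Then $s=\Theta(r^2)$ and
$$2+\Lambda-\frac{9r}s\ge\frac{11}4+\frac1{5p}-\frac{3r}{p^2}=\frac{11}4+\frac1{300r}.\tag{2}$$

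**Proof of Theorem 1** Given $H$ and $r\ge2$, Lemmas 3–5 produce in time polynomial in $nr$ an input with $k\ge n$ such that
$$\omega(H)\ge s\ \Rightarrow\ \mathrm{OPT}=k,\qquad\quad\omega(H)\le r\ \Rightarrow\ \mathrm{OPT}\ge\left(\frac{11}4+\frac1{300r}\right)k.\tag{3}$$
We may assume throughout that $n$ is large.

(a) Let $r=\lceil n^{1/4}\rceil$. Then $s=O(\sqrt n)$, so $s\le n^{3/4}$. An algorithm of either of the stated kinds uses at most $11k/4$ bins in the first case of (3), and more than that in the second. By Lemma 1, this implies $P=NP$.

(b) Let $r=\lfloor1/(600\varepsilon)\rfloor$, so that $1/(300r)\ge2\varepsilon$. An algorithm of absolute or asymptotic ratio at most $11/4+\varepsilon$ separates the two cases of (3). For fixed $\varepsilon$ the reduction takes time $O(n^D)$, where $D$ is an absolute constant. The total time is therefore $O(n^D+n^{D\gamma/\varepsilon})$. For $\gamma=\gamma_0/(1200D)$ and small $\varepsilon$, this is $O(n^{\gamma_0r})$, contradicting Lemma 2.

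(c) Lemma 4 does not depend on the dimension. Place a cube of side $(p+1)/(2p+1)$ in a corner. Fill the rest of the bin with $s=(2p+1)^d-(p+1)^d$ cubes of side $1/(2p+1)$, and let their weights be their volumes. This is a pattern.

Take $p=\lceil n^{1/(2d)}\rceil$ and $r=\lceil n^{1/4}\rceil$. Then $s=\Theta(\sqrt n)$, and $2+\Lambda-9r/s$ tends to $3-2^{-d}$. The claim follows from Lemmas 1, 3 and 4. □

### 2.4 An example with a perfect graph

**Proposition 1** *For every integer $r\ge1$ there is an input with a perfect conflict graph, together with a minimum coloring, such that the following holds. A packing in which every bin is monochromatic or contains at most $r$ items uses at least $\left(\frac{11}4+\frac1{300r}\right)\mathrm{OPT}$ bins.*

**Proof** Use the pattern with $p=30r$. Let $c=1$ and let $F$ have no edges, so that $F$ is resolvable. The bound follows from parts 1 and 2 of Lemma 4 and from (2).

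Two main items are now nonadjacent exactly when they share a row or a class. So the main items induce the complement of the line graph of a bipartite graph, which is perfect. Adding leaves and a disjoint clique preserves perfection. □

This applies to all the algorithms of [7] for perfect graphs, and to the algorithm below, when they use this coloring.

## 3 A matching algorithm

**Theorem 2** *For every $\varepsilon>0$ there is a deterministic algorithm that, given an input and a coloring of its conflict graph with $k$ colors, finds a packing with at most $k+(7/4+\varepsilon)\mathrm{OPT}$ bins. Its running time is $f(\varepsilon)L^{O(1/\varepsilon)}$ for some function $f$.*

A minimum coloring has $k\le\mathrm{OPT}$, which gives the absolute ratio $11/4+\varepsilon$. For perfect graphs, such a coloring can be computed in polynomial time [13].

Section 3.1 contains the geometric tools, Section 3.2 packs a single color class, and Section 3.3 gives the full algorithm. We write $a(S)$ for the total area of a set $S$. In sums, we identify an item with its side. Items of side zero are ignored in geometric arguments.

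### 3.1 Packing one bin

NEXT FIT DECREASING (NFD) processes squares by nonincreasing side and places them from left to right in a horizontal slice. The height of a slice is the side of its first square. When a square does not fit, NFD opens a new slice above the current one, or a new bin if necessary.

**Lemma 6 (Meir and Moser [18], see [7, Lemma 1])** *Let $S$ be a set of squares with largest side $x$, and let $b_1,b_2\ge x$. NFD packs $S$ into a $b_1\times b_2$ rectangle if $a(S)\le x^2+(b_1-x)(b_2-x)$, and also if $a(S)\le b_1b_2/2$.*

For small squares, this lemma loses an area proportional to the largest side. To obtain the optimal exponent, we need a smaller loss when few squares are close to the largest one.

**Lemma 7** *Let $0\le\sigma\le0.99$, and let $S$ be a set of squares of sides at most $0.001$. Let $\theta>0$ satisfy $\theta^2\ge400\sum_{x\in S}x^4$. If $\sigma^2+a(S)\le1-8\theta$, then $S$ and a square of side $\sigma$ can be packed into one bin in polynomial time.*

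**Proof** Place the square of side $\sigma$ in the lower left corner. We pack $S$ in two phases.

**Phase 1** *Items of side greater than $\theta$.* Let $W(h)=\theta^2/(2h^2)$. Put these items into shelves in nonincreasing order. A shelf whose first item has side $h$ is closed as soon as its length exceeds $W(h)$.

Let the shelves have heights $h_1\ge\dots\ge h_m$ and lengths $\ell_1,\dots,\ell_m$. Then $\ell_i\le W(h_i)+h_i\le0.501$ for all $i$, and $\ell_i>W(h_i)$ for $i<m$.

For $i<m$, every item of shelf $i$ has side at least $h_{i+1}$. So the sum of $x^4$ over this shelf is at least
$$h_{i+1}^3W(h_i)\ge\frac{\theta^2}2(3h_{i+1}-2h_i),$$
where we used $t^3\ge3t-2$ for $t\ge0$. Summing over $i<m$ gives $\theta^2/400\ge\frac{\theta^2}2\left(\sum_ih_i-3h_1\right)$. Hence $\sum_ih_i\le0.008$, and we can stack the shelves in order along the left wall, directly above the corner square.

Put $h_{m+1}=\theta$. The items after the first in shelf $i$ have total length at most $W(h_i)$. Since $W$ is decreasing, the unused area inside the rectangles $\ell_i\times h_i$ is at most
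$$\sum_{i=1}^mW(h_i)(h_i-h_{i+1})\le\int_\theta^\infty W(h)\,dh=\frac\theta2.$$

Let $\psi(y)$ be the width taken up at height $y$ by the corner square or a shelf. This step function takes the values $\sigma,\ell_1,\dots,\ell_m,0$ in turn. For $i+1<m$ we have
$$|\ell_{i+1}-\ell_i|\le W(h_{i+1})-W(h_i)+h_i,$$
so these jumps sum to less than 1. There are at most three other jumps. Hence the total variation of $\psi$ is at most 4. The bounds on the unused area and on the variation also hold when there are no shelves.

**Phase 2** *The remaining items.* Apply NFD from the bottom of the bin, but start each slice at the maximum of $\psi$ over the interior of its height range. Since $\psi\le0.99$, each slice is wide enough for its first item.

Suppose that some item cannot be packed. Let $g_1\ge\dots\ge g_q$ be the heights of the slices, and let $g_{q+1}$ be the side of the first unpacked item. The unused area to the right of $\psi$ consists of four parts.

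- The area above the last slice is at most $\theta$.
- The areas at the right ends of the slices sum to at most $\theta$.
- The areas above the items, inside their slices, sum to at most $\sum_j(g_j-g_{j+1})\le\theta$.
- The area between $\psi$ and the start of a slice is at most $\theta$ times the variation of $\psi$ within that slice. These areas sum to at most $4\theta$.

Together with Phase 1, this gives $\sigma^2+a(S)\ge1-7.5\,\theta$, a contradiction. □

### 3.2 Packing an independent set

We may assume that $\varepsilon\le1$ is rational. Let $\delta=\varepsilon/10^6$. An item is *big* if its side exceeds $1/2$, *fine* if its side is at most $\sqrt\delta$, and *coarse* otherwise. We define weights by the following table.

| side $x$ | $[0,\sqrt\delta]$ | $(\sqrt\delta,\frac13]$ | $(\frac13,\frac12]$ | $(\frac12,1]$ |
|---|---|---|---|---|
| weight $w(x)$ | $x^2+x^4/\delta$ | $2x^2$ | $2x^2+\frac1{36}$ | $0$ |

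The weights of the coarse items have the form used in [7], a multiple of the area plus a constant. Big items have weight zero because they are paid for separately. Every item satisfies $w(x)\le\frac94x^2$.

**Lemma 8** *A set $S$ without big items and with $w(S)\le1-7000\delta$ can be packed into one bin in polynomial time.*

**Proof** Suppose first that all sides are at most $1/3$ and $a(S)\le5/9$. Then Lemma 6 applies, because $x^2+(1-x)^2\ge5/9$ for $x\le1/3$.

Otherwise, let $A$ be the area of the coarse items. If some side exceeds $1/3$, then $2A+\frac1{36}\le w(S)\le1$. If $a(S)>5/9$, then $A\le w(S)-a(S)<4/9$. In both cases $2A\le35/36$.

Choose a rational $\sigma\geq 0$ with $2A\le\sigma^2\le2A+\delta$. Then $\sigma\le0.99$, and by Lemma 6 the coarse items fit into a square of side $\sigma$.

Let $S'$ be the set of fine items, whose sides are at most $0.001$. Put $Q=\sum_{x\in S'}x^4$ and $\theta=Q/(8\delta)+800\delta$. The inequality of arithmetic and geometric means gives $\theta^2\ge400Q$. Moreover,
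$$\sigma^2+a(S')+8\theta\le2A+a(S')+Q/\delta+6401\delta\le w(S)+6401\delta\le1.$$
Lemma 7 completes the packing. □

**Lemma 9** *A set $S$ of coarse items can be packed into at most $w(S)+1$ bins in polynomial time.*

**Proof** While possible, fill a bin with four items of side in $(\frac13,\frac12]$, or with nine items of side in $(\frac14,\frac13]$. Each such bin has weight at least 1.

Pack the remaining set $T$ by NFD into $b$ bins. Since $w(T)\ge2a(T)$, it suffices to show that $a(T)\ge(b-1)/2$. This is trivial for $b\le1$.

Let $A_i$ be the area packed in bin $i$, and let $y_i$ be the side of its first item. By Lemma 6,
$$A_i+y_{i+1}^2>y_i^2+(1-y_i)^2\ge\tfrac12\qquad\text{for }i<b.\tag{4}$$
This settles $b=2$, so let $b\ge3$.

The set $T$ has at most three items of side above $1/3$, and at most eleven of side above $1/4$. The first bin holds at least four items, so $y_2\le1/3$. The second bin then holds at least nine, so $y_3\le1/4$. Summing (4) over $2\le i<b$ and using $A_b\ge y_b^2$, we get
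$$a(T)\ge A_1+y_2^2+(1-y_2)^2+\tfrac9{16}(b-3).$$

It remains to show that $A_1+y_2^2+(1-y_2)^2\ge1$. For $y_2\le1/4$ this follows from (4). For $y_2>1/4$ we claim that
$$A_1+y_2^2\ge(1-2y_2)^2+4y_2^2.$$
If $y_1\ge1-2y_2$, the claim holds because $A_1\ge y_1^2+3y_2^2$. If $y_1<1-2y_2$, it follows from (4), since $1-2y_2<\frac12$ and $y^2+(1-y)^2$ decreases on $[0,\frac12]$. Finally,
$$(1-2y_2)^2+4y_2^2+(1-y_2)^2=1+(1-3y_2)^2\ge1.\qquad\Box$$

**Lemma 10** *An independent set $S$ without big items can be packed into at most $\frac{w(S)}{1-\varepsilon/100}+1$ bins in polynomial time.*

**Proof** Pack the coarse items by Lemma 9, and add the fine items one at a time. Put an item into any bin whose weight would then be at most $1-7000\delta$, and repack that bin by Lemma 8. If there is no such bin, open a new one.

If no new bin is opened, the bound follows from Lemma 9. Otherwise, consider the moment when the last bin is opened. A fine item has weight at most $2\delta$, so every other bin has weight greater than $1-7002\delta\ge1-\varepsilon/100$. □

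### 3.3 The general algorithm

We select some bins by rounding a linear program, and pack the remaining items by color. This follows the Round and Approx method of Bansal, Caprara and Sviridenko [1]. Selecting exactly one bin for each big item is the rounding of Fleischer et al. [10] for separable assignment problems, which was applied to conflicts in [5]. We use the two roundings together, at different rates, and include the weight of the remaining items in the objective.

Let $r=\lceil1000/\delta\rceil$. A *configuration* is a nonempty independent set of at most $r$ items that fits into one bin. For a configuration $C$ define
$$(t_C,q_C)=\begin{cases}(1,\ 2/5)&\text{if $C$ contains a big item,}\\(0.6932,\ 1/2)&\text{otherwise.}\end{cases}$$
Since $e>5/2$ and $\ln2<0.6932$, we have $e^{-t_C}\le q_C$ in both cases.

**Algorithm Select and Color (SC):**

1. Solve the following linear program in nonnegative variables $\xi_C$ and $\zeta_v$:
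$$\begin{aligned}\text{minimize}\quad&\sum_C\big(t_C+q_Cw(C)\big)\xi_C+\sum_{v\in V}w(v)\zeta_v\\\text{subject to}\quad&\zeta_v+\sum_{C\ni v}\xi_C=1\quad\text{for every item }v,\\&\zeta_v=0\quad\text{for every big item }v.\end{aligned}$$
2. For every big item, select one configuration containing it, where $C$ is chosen with probability $\xi_C$. Select each configuration $C$ without a big item with probability $t_C\xi_C$. All these choices are independent.
3. Open a bin for every selected configuration, and delete repeated occurrences of items.
4. Let $U$ be the set of unpacked items. Pack each color class of $U$ by Lemma 10.

Note that $U$ contains no big item. Let $Z$ be the optimal value of the linear program.

**Lemma 11** $Z\le\frac34\mathrm{OPT}+a(V)\le\frac74\mathrm{OPT}$.

**Proof** For each bin $B$ of an optimal packing, let $C$ consist of its $r$ largest items, or of all its items if there are fewer. Set $\xi_C=1$, and set $\zeta_v=1$ for $v\in B\setminus C$. With all other variables zero, this solution is feasible. We show that the contribution
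$$Z_B=t_C+q_Cw(C)+w(B\setminus C)$$
of $B$ is at most $\frac34+a(B)$.

If $C\ne B$, let $y$ be the smallest side in $C$, and otherwise let $y=0$. Then $y^2\le1/r\le\delta/1000$. So all items of $B\setminus C$ are fine, and
$$w(B\setminus C)\le a(B\setminus C)+y^2/\delta.$$

**Case 1** *$B$ contains a big item $v$.* Let $C'=C\setminus\{v\}$. We have $q_Cw(C)\le\frac25\cdot\frac94a(C')=\frac9{10}a(C')$ and $a(C')\ge(r-1)y^2$. The area of $v$ exceeds $1/4$, so
$$Z_B\le1+a(B)-\frac14-\frac{(r-1)y^2}{10}+\frac{y^2}\delta\le\frac34+a(B).$$

**Case 2** *$B$ contains no big item.* A bin holds at most four items of side above $1/3$, so $w(C)\le2a(C)+\frac19$. Hence
$$Z_B\le0.6932+\frac1{18}+\frac1{1000}+a(B)<\frac34+a(B).\qquad\Box$$

**Lemma 12** *Let $\Phi$ be the number of selected configurations plus $w(U)$. Then $\mathbb E[\Phi]\le Z$.*

**Proof** The expected number of selected configurations is $\sum_Ct_C\xi_C$. A configuration contains at most one big item, so it takes part in exactly one of the independent choices. Using $1-z\le e^{-z}$, and then convexity together with the constraint for $v$, we obtain
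$$\Pr[v\in U]\le\exp\Big(-\sum_{C\ni v}t_C\xi_C\Big)\le\zeta_v+\sum_{C\ni v}\xi_Ce^{-t_C}\le\zeta_v+\sum_{C\ni v}q_C\xi_C.$$
Multiplying by $w(v)$ and summing over $v$ proves the claim. □

**Proof of Theorem 2** After some of the choices in Step 2 are fixed, each probability $\Pr[v\in U]$ is still a product of known rational numbers. So the method of conditional expectations finds an outcome with $\Phi\le Z$ deterministically. By Lemmas 10 and 11, the number of bins is at most
$$k+\frac\Phi{1-\varepsilon/100}\le k+\left(\frac74+\varepsilon\right)\mathrm{OPT}.$$

There are $L^{O(r)}$ sets of at most $r$ items. To test whether such a set fits into a bin, guess for each pair of squares which of the four relations left, right, above and below separates them. Then solve a linear feasibility problem for the coordinates. There are at most $4^{r^2}$ guesses. All other steps are polynomial in the size of the program in Step 1, and $r=O(1/\varepsilon)$. □

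## 4 A fixed number of colors

For every fixed $k$, Theorem 2 gives asymptotic ratio $7/4+\varepsilon$ on inputs that come with a $k$-coloring. This includes bipartite conflict graphs. We show that the constant is tight as $k$ grows.

**Theorem 3** *For every $\varepsilon>0$ there is an integer $k$ such that, unless $P=NP$, no polynomial time algorithm has asymptotic ratio at most $7/4-\varepsilon$ on inputs that come with a $k$-coloring.*

We use the following standard result. It is obtained by applying the reduction of Feige et al. [9] to a constant number of parallel repetitions [19] of Feige's two-prover system for 3SAT-5 [8].

**Lemma 13 ([8, 9, 19])** *For every $\varepsilon\in(0,1)$ there is an integer $\Delta$ such that the following problem is NP-hard. Given a graph $H$ of maximum degree at most $\Delta$ and a partition of its vertices into cliques $V_1,\dots,V_s$, distinguish $\alpha(H)=s$ from $\alpha(H)\le\varepsilon s$.*

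**Proof of Theorem 3** We may assume that $\varepsilon<1$. After replacing $H$ by $3s$ disjoint copies, the number of cliques has the form $s=3p^2$. As in Lemma 3, construct a group $\Gamma$ of polynomial size $c\geq |V(H)|$ and a map $\varphi:V(H)\to\Gamma$ such that a sum of two values determines the multiset of the two arguments.

Create a big item $b_g$ of side $(2p+1)/(4p+1)$ for every $g\in\Gamma$. Create a filler of side $2/(4p+1)$ for every element of $\Gamma\times\{1,\dots,s\}$. For $g\in\Gamma$, define an injection $\pi_g$ from $V(H)$ to the fillers by
$$\pi_g(v)=(g+\varphi(v),i)\quad\text{for }v\in V_i.$$
For every $g$ and every edge $uv$ of $H$, the fillers $\pi_g(u)$ and $\pi_g(v)$ conflict. The item $b_g$ conflicts with all fillers outside $\pi_g(V(H))$.

Since $|V_i|\le\Delta+1$, a filler conflicts with at most $\Delta(\Delta+1)$ other fillers. Coloring the fillers greedily and using one more color for the big items gives a coloring with at most $k=\Delta^2+\Delta+2$ colors.

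Suppose that $H$ has an independent set $\{v_1,\dots,v_s\}$ with $v_i\in V_i$. The $c$ sets $\{b_g,\pi_g(v_1),\dots,\pi_g(v_s)\}$ partition the items, and each fits into a bin by the layout in Lemma 5.

These sets are independent. Indeed, suppose that $\pi_g(v_i)=\pi_h(u)$ and $\pi_g(v_j)=\pi_h(u')$ with $i\ne j$. Then $\varphi(v_i)+\varphi(u')=\varphi(v_j)+\varphi(u)$. This forces $u=v_i$ and $u'=v_j$, so $uu'$ is not an edge. Hence $\mathrm{OPT}=c$.

Now suppose that $\alpha(H)\le\varepsilon s$. Each of the $c$ bins with a big item holds at most $\varepsilon s$ fillers. Any other bin holds at most $4p^2$ fillers, as shown in Lemma 5. Therefore
$$\mathrm{OPT}\ge c+\frac{(1-\varepsilon)cs}{4p^2}=\left(\frac74-\frac{3\varepsilon}4\right)c.$$
For large $c$, an algorithm of asymptotic ratio at most $7/4-\varepsilon$ distinguishes the two cases. □

## 5 Conclusion

Assuming $P\ne NP$, the approximation threshold for packing with conflicts and a given minimum coloring is $11/4$ for squares and $5/2$ in one dimension. A better ratio for a particular class of graphs must therefore use more than the availability of a minimum coloring.

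The class $\mathcal G$ is not closed under taking induced subgraphs, and we do not know whether the bound $11/4$ holds for some hereditary class that can be colored optimally in polynomial time. For perfect graphs (see [11] for background), the results here together with [17] place the absolute threshold between 2 and $11/4$. It would also be interesting to determine the threshold with a given minimum coloring in three dimensions, where Theorem 1 gives the lower bound $23/8$.
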